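\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Stopping on an Arbitrary Target with Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker observes $n$ independent random variables one by one and wins by stopping on a target index, which is an arbitrary known function of the whole sequence. The last success problem and the secretary problem with independent values are special cases. The distributions are unknown, but $m$ samples of each are given, together with a lower bound $p$ on the optimal winning probability under complete information. We show that a single sample suffices for a randomized policy to win with probability $\Omega(p^2/\log(2/p))$, for every target and every $n$. In the worst case over targets, this is optimal up to a constant factor. More generally, the best guarantee is $\Theta(p^2\min\{1,m/\log(2/p)\})$ for all $m\le p^{-1/2}$. For $m\le p^{-a}$ with any fixed $a<1$, we determine it up to a factor $O(\log^2(2/p))$: it forms a staircase with plateaus at $p^2,p^{3/2},p^{4/3},\dots$.
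\end{abstract}

\section{Introduction}
Suppose that you have a harvest in storage and want to sell it on the day when the price reaches its peak for the season. The price is a known but complicated function of the news so far, and each day brings independent news. An expert who knows how the news is distributed on each day picks the right day with a fair probability. All you have is the record of last season. Can you also pick the right day with a fair probability, however long the season is?

Many stopping problems have this form. Independent trials $X_1,\dots,X_n$ are revealed in order, a known rule $\theta$ singles out at most one index $\theta(X_1,\dots,X_n)$, and we win by stopping there. We call this index the \emph{target}. It may be the last success of Bernoulli trials~\cite{B00}, the $k$th last success~\cite{BP00}, the largest value, the peak of a random walk, or the end of the longest run.

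The best understood case is the last success problem. With known success probabilities, Bruss's rule is optimal and wins with probability at least $1/e$ if the odds sum to at least one~\cite{B00,B03}. Yoshinaga and Kawase~\cite{YK} replaced this knowledge by samples and found that one sample already gives a constant.

\begin{thm}[Yoshinaga and Kawase~\cite{YK}; Nuti and Vondr\'ak~\cite{NV23}]
In the last success problem with one sample of each trial, some policy wins with probability at least $1/4$ on every instance whose odds sum to at least $(\sqrt3-1)/2$. No larger constant can be guaranteed.
\end{thm}

The positive part of this theorem compares the positions of the last few successes in the sample and in the actual sequence. The corresponding result for the largest value~\cite{NV23} compares the top few values. Both rely on an order in which a sample provides a threshold. A general target has no such order. Its optimal policy may depend on the entire history, and one sample gives no useful estimate of any of the $n$ distributions. It is therefore natural to ask whether the power of a single sample is special to these targets. We show that it holds for all targets, and we determine its price.

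\paragraph*{Our Contributions}
Let $W_m(p)$ be the best winning probability that a randomized policy with $m$ samples can guarantee, over all $n$, all targets, and all independent distributions for which the complete information optimum is at least $p$. The policy knows the target rule and $p$. Write $\Lambda=\log_2(2/p)$.

Our main result (Theorems~\ref{thm:upper} and~\ref{thm:single}) is
\[
W_1(p)=\Theta(p^2/\Lambda).
\]
In particular, every target that can be hit with constant probability under complete information can be hit with constant probability from a single sample. The policy is simple. At each trial it completes the observed prefix with the rest of the sample and evaluates $\theta$ once. If the current trial is the target of this completed sequence, we say that an \emph{alarm} rings, and the policy stops with probability $1/(128\Lambda)$. Our constants are not optimized, and we do not improve on $1/4$ for the last success problem itself.

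It is easy to see that an alarm rings at the true target with probability at least $p^2$. The difficulty is that this rare event may be strongly correlated with earlier false alarms, which come from the same sample. A first moment bound allows $1/p^2$ of them. We prove an exponential tail inequality, uniform in $n$ and $\theta$ (Proposition~\ref{prop:tail}), which reduces their conditional expected number to $O(\Lambda)$. We also construct a target on which every policy must pay this logarithm.

For several samples, we prove that
\[
W_m(p)=\Theta\bigl(p^2\min\{1,m/\Lambda\}\bigr)\qquad\text{for }1\le m\le p^{-1/2}
\]
(Theorem~\ref{thm:few}). Thus the first $\Lambda$ samples help linearly, and further samples gain only a constant factor until there are $p^{-1/2}$ of them. Beyond that point, growth and stagnation alternate. Up to a factor $O_k(\Lambda^2)$, the guarantee equals $p^{1+1/k}$ throughout the range $p^{1/k^2}\le mp\le p^{1/(k^2+k)}$, and it then rises as $p(mp)^{k+1}$ to the next plateau (Theorem~\ref{thm:stairs}).

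\subsection{Related work}
Variants of the last success problem with known distributions are surveyed by Dendievel~\cite{D12}. Paindaveine~\cite{P26} studies an unknown common success probability without prior samples. Sample access in online selection goes back to Azar et al.~\cite{AKW14}, and Rubinstein et al.~\cite{RWW20} showed that one sample gives the optimal prophet inequality. The probability of selecting the largest value from samples is studied in~\cite{CCES20,CCFOT21,L26,NV23}. Each of these works treats a specific objective.

A second line of work asks how many samples give an additive loss of $\epsilon$. Guo et al.~\cite{GHTZ21} give general bounds for product distributions, which grow linearly in $n$. Bounds independent of $n$ were obtained by Jin et al.~\cite{JKMS24} for the expected selected value, and in~\cite{YK} for the guarantee $1/e-\epsilon$. Our question concerns the opposite regime, in which there are too few samples to approach the optimum.

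Several ingredients below are known. Acting on the offline answer for a sampled future is a familiar method in online optimization~\cite{BV04}. For the last success, stopping at the first alarm is exactly the FLS policy of~\cite{YK}. Exchanging a sample with the actual value is the basic symmetry of single sample arguments~\cite{CCES20,CZ26,RWW20}. Doob's inequality is applied backward along the samples in~\cite{YK}. The level-by-level proof of Proposition~\ref{prop:tail} is in the spirit of distribution function inequalities for martingales~\cite{Bu73}. The logarithm in our impossibility result comes from a doubling martingale, as in the prophet inequality for bounded dependent variables~\cite{HK83}.

\section{Preliminaries}
\subsection{Model}
Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. An instance consists of independent random variables $X_1,\dots,X_n$ with values in arbitrary measurable spaces, and a measurable map $\theta$ from the product of these spaces to $[n]\cup\{\infty\}$. Let $X=(X_1,\dots,X_n)$ and $T=\theta(X)$. The value $T=\infty$ means that there is no target. We write $X_{\le t}$, $X_{<t}$ and $X_{>t}$ for the corresponding parts of a sequence.

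A policy knows the spaces and $\theta$, but not the distributions. It first receives $m\ge1$ sample sequences $Y^1,\dots,Y^m$, which are independent copies of $X$. After seeing $X_t$, it decides irrevocably whether to stop, using $X_{\le t}$, the samples and its own randomness. It wins if it stops at $T\in[n]$. Let $\OPT$ be the optimal winning probability when the distributions are known. For $p\in(0,1]$, define $W_m(p)$ as the supremum over policies of the infimum of the winning probability over all instances with $\OPT\ge p$. Recall that $\Lambda=\log_2(2/p)\ge1$.

Conditional expectations given some coordinates are always obtained by integrating out the other coordinates. Implied constants are absolute unless they carry a subscript.

\subsection{Basic observation}
Define
\[
g_t=\Pr[T=t\mid X_{\le t}],\qquad \gamma=\max_{t\in[n]}g_t,\qquad \Gamma=\sum_{t=1}^n g_t .
\]
For any policy, $\Pr[\text{stop at }t\mid X]$ depends only on $X_{\le t}$. Hence
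\begin{equation}\label{eq:win}
\Pr[\text{win}]=\E\sum_{t=1}^n g_t\Pr[\text{stop at }t\mid X].
\end{equation}
The last assertion of the next lemma is the classical energy inequality~\cite{G73}.

\begin{lemma}\label{lem:basic}
We have $\E\gamma\ge\OPT$, $\E\Gamma\le1$ and $\E e^{\Gamma/2}\le2$.
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:win}, which also holds for policies that know the distributions. Next, $\E[\sum_{t\ge s}g_t\mid X_{\le s}]=\Pr[s\le T\le n\mid X_{\le s}]\le1$ for each $s$. Apply this to the last index of
\[
\Gamma^k\le k!\sum_{t_1\le\dots\le t_k}g_{t_1}\cdots g_{t_k},
\]
then to the previous index, and so on. This gives $\E\Gamma^k\le k!$ for all $k$, and the other two inequalities follow.
\end{proof}

Independence cannot be dropped from our results, even for the last success. Take $M$ blocks of $K$ trials. In one uniformly random block $u$, the first $b_u\in[K]$ trials succeed, and all other trials fail. A policy that knows $b_1,\dots,b_M$ always wins. If these numbers are chosen independently and uniformly, a policy with $m$ sample sequences wins with probability at most $m/M+1/K$.

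\section{Single sample model}
In this section we prove that $W_1(p)=\Theta(p^2/\Lambda)$.

\subsection{A limit on all policies}
We state the upper bound for general $m$, since it is needed again in Section~\ref{sec:multi}. For $p>1/16$, the bound $W_1(p)=O(p^2/\Lambda)$ is trivial.

\begin{thm}\label{thm:upper}
Let $p\le1/16$ and $L=\lfloor\frac14\log_2(1/p)\rfloor$. For every $m\ge1$,
\[
W_m(p)\le\frac{2mp^2}{L}+\binom m2p^{5/2}.
\]
\end{thm}
\begin{proof}
Let $M$ be a large integer. The trials form $L$ stages, followed by a final trial. Stage $i$ consists of $M$ constant trials, called its positions, and then a fair bit $B_i$. The final trial reveals a key $K\in\{0,1\}^L$ and numbers $V_1,\dots,V_L\in[M]$. If $i$ is the first index with $K_i\ne B_i$, the target is position $V_i$ of stage $i$. If $K=B$, there is no target.

The distribution of the final trial depends on a stage $i^*\in[L]$ and a function $f\colon\{0,1\}^{i^*-1}\to[M]$. Draw $K,V_1,\dots,V_L$ uniformly and independently. Then, with probability $2^{i^*}p\le p^{3/4}$, overwrite $V_{i^*}$ by $f(K_{<i^*})$; in this case we call the draw \emph{planted}. Stopping at position $f(B_{<i^*})$ of stage $i^*$ is called a \emph{hit}. The first mismatch occurs at $i^*$ with probability $2^{-i^*}$. So a hit wins with probability between $p$ and $p+1/M$, and any other decision wins with probability at most $1/M$. Therefore $\OPT\ge p$, and every policy satisfies
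\[
\Pr[\text{win}]\le 1/M+p\Pr[\text{hit}].
\]

Fix a policy, and choose $i^*$ and then $f$ uniformly at random. At least two samples are planted with probability at most $\binom m2p^{3/2}$. If no sample is planted, then $f$ is independent of the samples and the bits, so a hit has conditional probability at most $1/M$.

Now condition on $i^*=i$ and on sample $u$ being the only planted one. This event has probability at most $2^ip/L$. Let $K^u$ be the key of that sample. Since $f(K^u_{<i})$ is uniform, the samples and the bits are jointly uniform. Denote this law by $\Pr_0$; it does not depend on $i$ or $u$. If $B_{<i}\ne K^u_{<i}$, then $f(B_{<i})$ is still uniform given the samples and the bits. So the conditional probability of a hit is at most
\[
\frac1M+\Pr\nolimits_0[\text{stop in stage }i,\ B_{<i}=K^u_{<i}]
=\frac1M+2^{-(i-1)}\Pr\nolimits_0[\text{stop in stage }i\mid B=K^u].
\]
Here, stopping in stage $i$ means stopping at one of its positions, and the equality holds because this event depends on $B$ only through $B_{<i}$. For fixed $u$, the last probabilities sum to at most one over $i$. Altogether,
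\[
\Pr[\text{hit}]\le\binom m2p^{3/2}+\frac1M+\frac{2mp}{L}.
\]
For some $(i^*,f)$ the winning probability is at most its average. Letting $M\to\infty$ completes the proof.
\end{proof}

\subsection{Stopping at a random alarm}
Let $Y$ be the sample sequence. For $t=0,\dots,n$, let $Z^t=(X_{\le t},Y_{>t})$, and for $t\in[n]$ define the alarm
\[
A_t=\one[\theta(Z^t)=t].
\]
Set $A_\infty=0$. The value $A_t$ is known at trial $t$, and $\E[A_t\mid X]=g_t$. The \emph{random alarm} policy tosses an independent coin at each trial with $A_t=1$ and stops with probability $\eta=1/(128\Lambda)$.

\begin{thm}\label{thm:single}
On every instance with $\OPT\ge p$, the random alarm policy wins with probability at least $p^2/(348\Lambda)$.
\end{thm}

The alarm at the target uses only the part of the sample after the target. We therefore study how many earlier alarms are expected given that part. For $r<c\le n$ and $s<c\le n$, define
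\[
a_r(c)=\E[A_r\mid X,Y_{>c}],\qquad h_s(c)=\sum_{r=1}^s a_r(c).
\]
Note that $h_s(c)$ is a function of $(X_{\le s},Y_{>c})$. Let $S=h_{T-1}(T)$ if $T\le n$, and $S=0$ otherwise.

\begin{prop}\label{prop:tail}
For every instance and every integer $j\ge0$, we have $\E(S-64j)_+\le2^{-j}$.
\end{prop}

No such bound holds for the total number of alarms. For example, list the nodes of a complete binary tree of depth $d$ from left to right, put a fair bit at each inner node, and let the target be the leaf reached by following the bits from the root. The alarms then form generation $d$ of a critical branching process, and their number has mean $1$ and variance $d/2$.

The proof of Proposition~\ref{prop:tail} uses three lemmas. The first says that a time interval contains at most one alarm on average, even if the interval is chosen by looking at the actual past and the sampled future.

\begin{lemma}\label{lem:swap}
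Let $w_0=0$, and for $t\in[n]$ let $w_t\in\{0,1\}$ be a function of $(X_{<t},Y_{>t})$. Then
\[
\E\sum_{t=1}^n w_tA_t\le\E\sum_{t=1}^n(w_t-w_{t-1})_+ .
\]
\end{lemma}
\begin{proof}
Let $U_t=\one[\theta(Z^t)>t]$. Then $U_{t-1}=\one[\theta(Z^{t-1})\ge t]$ and $A_t+U_t=\one[\theta(Z^t)\ge t]$. Exchanging $X_t$ and $Y_t$ preserves the joint law, leaves $w_t$ unchanged, and exchanges $Z^{t-1}$ with $Z^t$. Hence $\E[w_tA_t]=\E[w_t(U_{t-1}-U_t)]$. The lemma follows from
\[
\sum_{t=1}^n w_t(U_{t-1}-U_t)=\sum_{t=1}^n(w_t-w_{t-1})U_{t-1}-w_nU_n.\qedhere
\]
\end{proof}

For a level $\ell\ge0$ and $s\in[n]$, let $c_s^\ell$ be the largest $c\in\{s+1,\dots,n\}$ with $h_s(c)\ge\ell$, and let $c_s^\ell=s$ if there is none. This index can be found by reading $Y$ backward, which gives the following property.
\begin{itemize}
\item[(M)] For $t>s$, the event $\{c_s^\ell\ge t\}$, and the value of $c_s^\ell$ on this event, are determined by $(X_{\le s},Y_{>t})$.
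\end{itemize}
Since $h_r(c)$ is nondecreasing in $r$, we also have, for $s<c$,
\begin{equation}\label{eq:excess}
\sum_{r\le s}a_r(c)\,\one[h_r(c)\ge\ell]\ge(h_s(c)-\ell)_+ .
\end{equation}
Let $\pi_s(c)=\Pr[s<T\le c\mid X_{\le s}]$ and $q_s^\ell=\pi_s(c_s^\ell)$. Because $T$ is a function of $X$ and $Y$ is independent of $X$,
\begin{equation}\label{eq:q}
q_s^\ell=\Pr[s<T\le c_s^\ell\mid X_{\le s},Y].
\end{equation}
We will show that the quantity
\[
H_\ell=\E\sum_{s=1}^nA_s\sqrt{q_s^\ell}
\]
is at least halved when the level rises from $\ell$ to $\ell'=\ell+64$. An alarm for which $q_s$ drops by a factor $16$ loses most of its weight. The next two lemmas show that the other alarms are rare.

Fix $\ell\ge0$ and $\kappa>0$. Call $s\in[n]$ \emph{marked} if
\[
q_s^{\ell'}\ge\kappa\quad\text{and}\quad q_s^\ell\le16\kappa .
\]
Let $\mathcal E$ be the event that $s<T\le c_s^{\ell'}$ for some marked $s$.

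\begin{lemma}\label{lem:marked}
$\E\sum_{s\text{ marked}}A_s\le2\Pr[\mathcal E]/\kappa$.
\end{lemma}
\begin{proof}
Let $w_t=1$ if $s<t\le c_s^{\ell'}$ for some marked $s$, and $w_t=0$ otherwise. If $c_s^{\ell'}\ge t>s$, then also $c_s^\ell\ge t$. By (M), both indices, and hence whether $s$ is marked, are then determined by $(X_{\le s},Y_{>t})$. So $w_t$ is a function of $(X_{<t},Y_{>t})$.

Call $s$ a \emph{leader} if it is marked and $w_s=0$, and let $J$ be the number of leaders. If $w_t=1$ and $w_{t-1}=0$, then $t-1$ is a leader. Thus Lemma~\ref{lem:swap} gives
\[
\E\sum_{s\text{ marked}}A_s\le\E\sum_sw_sA_s+\E J\le2\,\E J.
\]
If $s<s'$ are leaders, then $w_{s'}=0$ implies $s'>c_s^{\ell'}$. So the intervals $(s,c_s^{\ell'}]$ of the leaders are disjoint. Whether $s$ is a leader is determined by $(X_{\le s},Y)$. Therefore, by \eqref{eq:q},
\[
\kappa\,\E J\le\E\sum_{s\text{ leader}}q_s^{\ell'}
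=\E\sum_{s\text{ leader}}\one[s<T\le c_s^{\ell'}]\le\Pr[\mathcal E].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:doob}
$\Pr[\mathcal E]\le\frac1{64}\,\E\sum_{r=1}^nA_r\min\{q_r^\ell,16\kappa\}$.
\end{lemma}
\begin{proof}
For $r\in[n]$, let $\sigma_r$ be the least $s\ge r$ with $\pi_s(c_r^\ell)\le16\kappa$. It exists because $\pi_c(c)=0$. Define
\[
\xi_r=\one[\sigma_r<T\le c_r^\ell],\qquad N'=\sum_{r=1}^nA_r\xi_r .
\]
We have $\E[\xi_r\mid X_{\le r},Y]\le q_r^\ell$ by \eqref{eq:q}. Moreover, the event $\{\sigma_r=s\}$ is determined by $(X_{\le s},Y)$, and on it $\E[\xi_r\mid X_{\le s},Y]=\pi_s(c_r^\ell)\le16\kappa$. Hence $\E[\xi_r\mid X_{\le r},Y]\le16\kappa$ as well. Since $A_r$ is a function of $(X_{\le r},Y)$,
\[
\E N'\le\E\sum_rA_r\min\{q_r^\ell,16\kappa\}.
\]
The variables $M_c=\E[N'\mid X,Y_{>c}]$, for $c=n,n-1,\dots,1$, form a nonnegative martingale. Doob's maximal inequality gives $\Pr[\max_cM_c\ge64]\le\E N'/64$. It remains to show that $\max_cM_c\ge64$ on $\mathcal E$.

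The variable $\xi_r$ is a function of $X$ and $c_r^\ell$. For $r<c$, the condition $h_r(c)\ge\ell$ implies $c_r^\ell\ge c$. So, by (M), $\xi_r\one[h_r(c)\ge\ell]$ is a function of $(X,Y_{>c})$. Consequently, for every $c$,
\begin{equation}\label{eq:M}
M_c\ge\sum_{r<c}a_r(c)\,\xi_r\,\one[h_r(c)\ge\ell].
\end{equation}
On $\mathcal E$, choose a marked $s$ with $s<T\le c_s^{\ell'}$, and put $c=c_s^{\ell'}$. Consider any $r\le s$ with $h_r(c)\ge\ell$. Then $c_r^\ell\ge c>s$ and $h_s(c_r^\ell)\ge h_r(c_r^\ell)\ge\ell$, so $c_r^\ell\le c_s^\ell$. It follows that $\pi_s(c_r^\ell)\le q_s^\ell\le16\kappa$. Thus $\sigma_r\le s<T\le c\le c_r^\ell$, which means $\xi_r=1$. By \eqref{eq:M} and \eqref{eq:excess}, we conclude that $M_c\ge h_s(c)-\ell\ge64$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
An index $s$ is marked exactly when $q_s^\ell/16\le\kappa\le q_s^{\ell'}$. So Lemmas~\ref{lem:marked} and~\ref{lem:doob} give, for every $\kappa>0$,
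\[
\E\sum_sA_s\,\one[q_s^\ell/16\le\kappa\le q_s^{\ell'}]\le\frac1{32\kappa}\,\E\sum_rA_r\min\{q_r^\ell,16\kappa\}.
\]
Integrate both sides against $d\kappa/(2\sqrt\kappa)$ over $(0,\infty)$. The left side becomes at least $H_{\ell'}-H_\ell/4$. Since
\[
\int_0^\infty\min\{q,16\kappa\}\,\kappa^{-3/2}\,d\kappa=16\sqrt q,
\]
the right side becomes $H_\ell/4$. Hence $H_{\ell+64}\le H_\ell/2$. As $H_0\le\E\Gamma\le1$, we get $H_{64j}\le2^{-j}$.

Finally, $\one[T=t,\,h_r(t)\ge\ell]$ is a function of $(X,Y_{>t})$. By \eqref{eq:excess} and \eqref{eq:q},
\begin{align*}
\E(S-\ell)_+&\le\sum_{r<t\le n}\E\bigl[a_r(t)\one[T=t,\,h_r(t)\ge\ell]\bigr]
=\sum_{r<t\le n}\E\bigl[A_r\one[T=t,\,h_r(t)\ge\ell]\bigr]\\
&\le\sum_r\E\bigl[A_r\one[r<T\le c_r^\ell]\bigr]=\E\sum_rA_rq_r^\ell\le H_\ell .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $N=\sum_{s<T}A_s$. The policy wins with probability $\eta\,\E[A_T(1-\eta)^N]$. By Lemma~\ref{lem:basic},
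\[
\rho:=\E A_T=\E\sum_t\one[T=t]\,g_t=\E\sum_tg_t^2\ge\E\gamma^2\ge p^2 .
\]
Take $j=\lceil2\log_2(1/p)\rceil$, so that
\begin{equation}\label{eq:j}
2^{-j}\le p^2\qquad\text{and}\qquad64j+2\le128\Lambda .
\end{equation}
Since $A_t\one[T=t]$ is a function of $(X,Y_{>t})$, Proposition~\ref{prop:tail} gives
\[
\E[A_TN]=\E[A_TS]\le64j\rho+2^{-j}\le(64j+1)\rho\le(1/\eta-1)\rho .
\]
By Jensen's inequality conditionally on $A_T=1$, the winning probability is at least
\[
\eta\rho(1-\eta)^{1/\eta-1}\ge\frac{\eta\rho}{e}\ge\frac{p^2}{348\Lambda}.\qedhere
\]
\end{proof}

\section{Multiple sample model}\label{sec:multi}
We now describe how the guarantee grows with $m$.

\begin{thm}\label{thm:few}
If $1\le m\le p^{-1/2}$, then $W_m(p)=\Theta(p^2\min\{1,m/\Lambda\})$.
\end{thm}

\begin{thm}\label{thm:stairs}
Let $k\ge1$ be an integer, and suppose that $p^{1/k^2}\le mp\le p^{1/(k+1)^2}$. Put $F=p\cdot\max\{p^{1/k},(mp)^{k+1}\}$. Then $W_m(p)=O_k(F)$ and $W_m(p)=\Omega_k(F/\Lambda^2)$.
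\end{thm}

For fixed $a<1$, finitely many values of $k$ cover all $m\le p^{-a}$. The proofs use one more hard instance and two policies. The hard instance asks only for the most likely value of a single distribution.

\begin{lemma}\label{lem:mode}
If $m\le1/p$, then $W_m(p)\le O_k(p^{1+1/k})+p(mp)^{k+1}$ for every integer $k\ge1$.
\end{lemma}
\begin{proof}
Let $M=\lceil p^{-1-1/k}\rceil$. There are $M$ constant trials, followed by a trial $V\in[M]$ that names the target. With probability $p$ the draw is planted and $V=v^*$; otherwise $V$ is uniform. Clearly $\OPT\ge p$. Choose $v^*$ uniformly. We may assume that a policy selects some $\hat v\in[M]$ from the samples of $V$. It wins with probability at most $1/M+p\Pr[\hat v=v^*]$.

More than $k$ samples are planted with probability at most $(mp)^{k+1}$. If none is planted, then $\hat v=v^*$ with probability $1/M$. A given set $G\subseteq[m]$ of size $i\in[k]$ is the set of planted samples with probability at most $p^i$. In that case the samples have density $M^{i-1}\one[\text{they agree on }G]$ with respect to the uniform law $\Pr_0$, and $v^*$ is their common value on $G$. Let $Q$ be the largest multiplicity of a value among the samples. At most $Q^i$ sets of size $i$ consist of samples equal to $\hat v$. Hence
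\[
\Pr[\hat v=v^*]\le(mp)^{k+1}+\frac1M+\sum_{i=1}^kp^iM^{i-1}\,\E_0Q^i .
\]
Here $p^iM^{i-1}\le2^kp^{1-(i-1)/k}\le2^kp^{1/k}$. Since $m/M\le p^{1/k}$, we also have $\Pr_0[Q\ge u]\le M(m/M)^u/u!\le2/u!$ for $u\ge k+1$. So $\E_0Q^k=O_k(1)$, and the lemma follows.
\end{proof}

Let $A_t^u$ be the alarm computed from the sample sequence $Y^u$. Given $X$, the alarms of different sample sequences are independent. Symbols without a superscript refer to $Y^1$. Our first policy averages the alarms, which divides the effect of each sample's own false alarms by $m$.

\begin{lemma}\label{lem:average}
For every $m\ge1$, we have $W_m(p)\ge\eta p^2/(2e)$, where $\eta=\min\{1/4,\,m/(256\Lambda)\}$.
\end{lemma}
\begin{proof}
At trial $t$, stop with probability $\eta\bar A_t$, where $\bar A_t=\frac1m\sum_uA_t^u$. By symmetry among the samples and the inequality $1-x\ge e^{-2x}$ on $[0,1/4]$, this policy wins with probability at least
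\[
\eta\,\E\Bigl[A_T\exp\Bigl(-2\eta\sum_{s<T}\bar A_s\Bigr)\Bigr].
\]
Let $\Gamma_t=\sum_{s<t}g_s$. On $\{T=t\}$, the conditional expectation of $\sum_{s<t}\bar A_s$ given $(X,Y^1_{>t})$ is at most $S/m+\Gamma_t$. By Jensen's inequality, the winning probability is therefore at least $\eta\,\E[Ve^{-2\eta S/m}]$, where $V=A_Te^{-\Gamma_T/2}\in[0,1]$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:basic} give
\[
\E V=\E\sum_tg_t^2e^{-\Gamma_t/2}\ge\E[\gamma^2e^{-\Gamma/2}]\ge\frac{(\E\gamma)^2}{\E e^{\Gamma/2}}\ge\frac{p^2}2 .
\]
With $j$ as in \eqref{eq:j}, Proposition~\ref{prop:tail} yields $\E[VS]\le64j\,\E V+2^{-j}\le128\Lambda\,\E V$. A second use of Jensen's inequality shows that $\E[Ve^{-2\eta S/m}]\ge e^{-256\eta\Lambda/m}\,\E V\ge p^2/(2e)$.
\end{proof}

Our second policy waits until several samples raise an alarm at the same trial.

\begin{lemma}\label{lem:coincide}
If $m\le1/p$, then $W_m(p)=\Omega_k\bigl(p\min\{p^{1/k},(mp)^k\}/\Lambda^2\bigr)$ for every integer $k\ge1$.
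\end{lemma}
\begin{proof}
Let $\varphi(x)=x\min\{x^{1/k},(mx)^k\}$. If $m<k$, then $\varphi(p)\le k^kp^2$ and Theorem~\ref{thm:single} suffices. So assume $m\ge k$, and set
\[
j=\lceil(2k+3)\Lambda\rceil,\qquad L=64j+2,\qquad D=\lceil\log_2(2^{k+2}Lp^{-k})\rceil .
\]
Both $L$ and $D$ are $O_k(\Lambda)$. The policy draws $i\in[k]$ and $\eta\in\{2^{-1},\dots,2^{-D}\}$ uniformly and independently. For each trial $t$ and each set $G\subseteq[m]$ of size $i$, it tosses an independent coin with heads probability $\eta$. The pair $(t,G)$ \emph{fires} if the coin shows heads and $A_t^u=1$ for all $u\in G$. The policy stops at the first trial at which some pair fires.

For $s\le t$ with $g_t>0$, let $\beta_{s,t}=\Pr[A_s=1\mid X,A_t=1]$ and $R_t=\sum_{s\le t}\beta_{s,t}$. Call $t$ \emph{crowded} if $R_t>L$, and let $\Delta=\sum_{t\text{ crowded}}g_t^2$. For crowded $t$,
\[
g_t\le g_t(R_t-1-64j)=\E[A_t(h_{t-1}(t)-64j)\mid X]\le\E[(h_{t-1}(t)-64j)_+\mid X].
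\]
The right side depends only on $X_{<t}$. Multiplying by $g_t$, summing over $t$ and taking expectations gives
\begin{equation}\label{eq:crowded}
\E\Delta\le\E(S-64j)_+\le2^{-j}.
\end{equation}

Let $\nu_i=\sum_tg_t^i$. Condition on $X$, $i$, $\eta$, and the event that $(t,G)$ fires. Another pair $(s,G')$ with $s\le t$ then fires with probability $\eta\,\beta_{s,t}^{|G\cap G'|}g_s^{|G'\setminus G|}$. The expected number of such pairs that fire is therefore at most
\[
\eta\sum_{s\le t}(\beta_{s,t}+mg_s)^i\le\eta\,2^i(R_t+m^i\nu_i).
\]
Suppose that $t$ is not crowded and $\eta\le\eta_i:=2^{-i-1}/(L+m^i\nu_i)$. Then, with conditional probability at least $1/2$, the pair $(t,G)$ is the only one that fires up to trial $t$. These events are disjoint for different $G$, so
\begin{equation}\label{eq:stop}
\Pr[\text{stop at }t\mid X,i,\eta]\ge\frac\eta2\binom mi g_t^i\ge\frac\eta2\Bigl(\frac{mg_t}k\Bigr)^i .
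\end{equation}

Now fix $X$ with $0<\Gamma\le L$. Since $\nu_1=\Gamma$ and $\nu_{k+1}\ge\gamma^{k+1}$, there is an $i\in[k]$ with
\[
\nu_{i+1}/\nu_i\ge(\nu_{k+1}/\nu_1)^{1/k}\ge\gamma^{1+1/k}/L\ge\varphi(\gamma)/L .
\]
This $i$ also satisfies $m^i\nu_{i+1}\ge\gamma(m\gamma)^i\ge\varphi(\gamma)$. As $2^{-D}\le\eta_i\le1/4$, one of the possible values of $\eta$ lies in $(\eta_i/2,\eta_i]$. The policy draws this $i$ and this $\eta$ with probability $1/(kD)$. By \eqref{eq:stop}, with $b_k=2^{-k-3}k^{-k-1}$,
\[
\sum_tg_t\Pr[\text{stop at }t\mid X]\ge\frac{b_k}D\cdot\frac{\nu_{i+1}-\Delta}{L/m^i+\nu_i}\ge\frac{b_k}{2DL}\bigl(\varphi(\gamma)-2p^{-k}\Delta\bigr).
\]
Since $0\le\varphi(\gamma)\le1$ and $\varphi(0)=0$, formula \eqref{eq:win} now gives
\[
\Pr[\text{win}]\ge\frac{b_k}{2DL}\bigl(\E\varphi(\gamma)-\Pr[\Gamma>L]-2p^{-k}\,\E\Delta\bigr).
\]
The ratio $\varphi(x)/x$ is nondecreasing, and $\E[\gamma\one[\gamma\ge p/2]]\ge p/2$. Hence $\E\varphi(\gamma)\ge\varphi(p/2)\ge(p/2)^{k+1}$. Lemma~\ref{lem:basic} gives $\Pr[\Gamma>L]\le2e^{-L/2}\le2^{-j}$. With \eqref{eq:crowded}, the two subtracted terms total at most $3p^{-k}2^{-j}\le\frac12(p/2)^{k+1}$. So the winning probability is at least $b_k\varphi(p/2)/(4DL)$. The lemma follows from $\varphi(p/2)\ge2^{-k-1}\varphi(p)$.
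\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
The lower bound is Lemma~\ref{lem:average}. Lemma~\ref{lem:mode} with $k=1$ gives $W_m(p)=O(p^2+m^2p^3)=O(p^2)$, which suffices if $m\ge\Lambda$ or $p>1/16$. Otherwise, Theorem~\ref{thm:upper} gives $W_m(p)=O(mp^2/\Lambda)$, because $mp^{1/2}\le\Lambda p^{1/2}=O(1/\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
The assumption implies $m\le1/p$, so the upper bound is Lemma~\ref{lem:mode}. It also implies $(mp)^k\ge p^{1/k}$ and $(mp)^{k+1}\le p^{1/(k+1)}$. Hence Lemma~\ref{lem:coincide}, applied with $k$ and with $k+1$, gives the lower bounds $\Omega_k(p^{1+1/k}/\Lambda^2)$ and $\Omega_k(p(mp)^{k+1}/\Lambda^2)$, respectively.
\end{proof}

\end{document}
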